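# A least-norm proof of the no-go theorem for translation invariant preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burges showed that a continuously differentiable function of a cyclic stack of pixels that is unchanged by sub-pixel translations depends only on the sum of the pixels. This note proves the theorem with one inequality, applied to a point of least norm in a level set. A separate short argument covers functions defined only on an open set.

## Field of the Result

The result concerns kernel-based methods, and specifically the extent to which translation invariance can be built in by preprocessing the data.

## Background of the Result

C. J. C. Burges proposed making a kernel machine locally invariant by replacing its input with the integrals of a first order partial differential equation (see *Incorporating invariances by preprocessing for kernel-based methods*, European patent application EP 0 867 831 A2, 1998, called "the source" below). The main theorem there, the No-Go Theorem, says that the only integrals that are exactly invariant under sub-pixel translation are the functions of the pixel sum. This is why the source settles for a weaker property, additive invariance.

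Burges's proof inverts the translation matrix entry by entry. It then extracts $n-1$ differential equations by an induction involving a binomial identity, checks that they are independent and commute, and invokes the theory of complete systems to count their integrals.

A second route is available for functions defined on all images, although I have not seen it applied to Burges's theorem. One proves that repeated translation converges to a constant image and passes to the limit. For the half-pixel translation, the convergence is Darboux's 1878 theorem on midpoint polygons, which he and later Schoenberg proved by finite Fourier analysis (e.g., see E. Hintikka and X. Sun, Convergence of sequences of polygons, *Involve*, 9(5):751–764, 2016). The passage to the limit is the invariance principle for means (e.g., see J. Matkowski and P. Pasteczka, Mean-type mappings and invariance principle, arXiv:2005.10623, 2020).

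The closest result of this kind is Theorem 3 of P. Pasteczka, Invariance property for extended means, arXiv:2207.05439, 2022. It rests on a convergence theorem for the iterates. It implies the first theorem below, even with continuity assumed only at constant images, so the contribution of this note is the proof and not the statement.

## Summary of the Result

Among all images with a given pixel sum and a given value of the invariant function, take one of least norm. A sub-pixel translation preserves both quantities, and it strictly reduces the norm of every nonconstant image. The chosen image is therefore constant, and a constant image is determined by its sum.

This needs neither the differential equations of the first route nor the iteration, eigenvalues or convergence theorem of the second. The only fact used from analysis is that a nonempty closed subset of $\mathbf R^n$ has a point nearest the origin.

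Minimizing a norm to control an averaging process is an old device. It is familiar from proofs of the mean ergodic theorem (e.g., see G. Birkhoff, The mean ergodic theorem, *Duke Mathematical Journal*, 5(1):19–20, 1939, and the later variant by F. Riesz), and it is akin to the extremal proof of the inequality of arithmetic and geometric means. Here it is applied to a level set of the unknown function. That set need not be convex, and uniqueness of the minimizer plays no part.

## Detailed Description

### Introduction

An image is a vector $\mathbf x=(x_0,\dots,x_{n-1})\in\mathbf R^n$, with indices read modulo $n$. Write $s(\mathbf x)=\sum_i x_i$ and $\mathbf 1=(1,\dots,1)$, and let $\|\cdot\|$ be the Euclidean norm. Let $\mathbf P$ be the cyclic shift, $(\mathbf P\mathbf x)_i=x_{i+1}$. It preserves the sum and the norm, and its fixed points are the constant images.

Translation by a fraction $\alpha$ of a pixel, equation (16) of the source, is the map

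$$\mathbf M_\alpha\mathbf x=(1-\alpha)\mathbf x+\alpha\mathbf P\mathbf x,\qquad 0\le\alpha\le1. \tag{1}$$

It also preserves the sum. The associated differential equation, equation (29) of the source, is

$$\sum_{i=0}^{n-1}(x_{i+1}-x_i)\,\partial_i u(\mathbf x)=0. \tag{2}$$

**Definition:** A $C^1$ solution $u$ of (2) is *invariant* if $\partial_\alpha\, u(\mathbf M_\alpha\mathbf x)$ vanishes identically, or equivalently if

$$u(\mathbf M_\alpha\mathbf x)=u(\mathbf x) \tag{3}$$

for all $\mathbf x$ and all $\alpha\in[0,1]$.

This is Burges's definition. Differentiating (3) at $\alpha=0$ gives (2), so every $C^1$ function satisfying (3) is a solution.

### A Simple Example: The 4 Pixel Stack

The case $n=4$ shows that some regularity of $u$ must enter any proof. Put $a=x_0-x_2$ and $b=x_1-x_3$. The map (1) sends $(a,b)$ to $((1-\alpha)a+\alpha b,\ (1-\alpha)b-\alpha a)$. It therefore multiplies $Q=a^2+b^2$ by the positive number $(1-\alpha)^2+\alpha^2$.

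The indicator function of $\{Q=0\}$ thus satisfies (3). It is not a function of the sum, since it separates $(0,0,0,0)$ from $(1,0,-1,0)$. Continuity is enough to exclude such examples.

### The N-pixel Stack

#### A No-Go Theorem

**Theorem:** *The invariant solutions of (2) on $\mathbf R^n$ are exactly the functions $F(\sum_i x_i)$ with $F\in C^1(\mathbf R)$. More generally, if $u:\mathbf R^n\to\mathbf R$ is continuous and satisfies (3) for all $\mathbf x$ and a single $\alpha\in(0,1)$, then*

$$u(\mathbf x)=F(s(\mathbf x)),\qquad\text{where } F(t)=u\big(\tfrac tn\mathbf 1\big). \tag{4}$$

**Proof:** Fix $\mathbf x$. The set

$$C=\{\mathbf y:\ u(\mathbf y)=u(\mathbf x),\ s(\mathbf y)=s(\mathbf x)\}$$

is closed and contains $\mathbf x$, so it has a point $\mathbf y$ of least norm. Since $\mathbf M_\alpha$ preserves $u$ and $s$, the point $\mathbf M_\alpha\mathbf y$ also lies in $C$. Expanding the square and using $\|\mathbf P\mathbf y\|=\|\mathbf y\|$ gives

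$$\|\mathbf y\|^2\ \le\ \|\mathbf M_\alpha\mathbf y\|^2\ =\ \|\mathbf y\|^2-\alpha(1-\alpha)\,\|\mathbf y-\mathbf P\mathbf y\|^2. \tag{5}$$

Hence $\mathbf P\mathbf y=\mathbf y$, so $\mathbf y$ is the constant image with sum $s(\mathbf x)$. The equality $u(\mathbf x)=u(\mathbf y)$ is now (4).

If $u$ is $C^1$, then so is $F$, by its definition. Conversely, for any $F\in C^1$ the function $F\circ s$ satisfies (3), and hence (2), because $\mathbf M_\alpha$ preserves $s$. ∎

The same proof applies when pixel values are restricted to a closed interval, as in $[0,1]^n$ or $[0,\infty)^n$, since such a domain is closed and is mapped into itself by $\mathbf M_\alpha$.

#### Solutions on an Open Set

The source does not specify a domain, and its other integrals are singular at constant images. For four pixels, for example, they contain $\ln Q$. Its theorem can therefore also be read as a local statement about solutions that may have singularities. The following argument proves that reading and is independent of the one above.

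**Definition:** Let $\Omega\subseteq\mathbf R^n$ be open. A function $u\in C^1(\Omega)$ is *invariant under small translations* if each point of $\Omega$ has a neighborhood $B\subseteq\Omega$ and an $\varepsilon>0$ such that $\mathbf M_\alpha\mathbf x\in\Omega$ and (3) holds whenever $\mathbf x\in B$ and $0\le\alpha<\varepsilon$.

**Theorem:** *If $u\in C^1(\Omega)$ is invariant under small translations, then $\partial_0u=\dots=\partial_{n-1}u$ throughout $\Omega$. Consequently $u=F\circ s$, with $F\in C^1(s(V))$, on every open set $V\subseteq\Omega$ whose slices $V\cap\{s=t\}$ are connected, and in particular on every ball in $\Omega$.*

The idea of fixing the translated image and comparing coefficients in the translation parameter is Burges's. With the parameter $t=\alpha/(1-\alpha)$, the coefficients come from a geometric series. His inductive lemma, the commutators and the theory of complete systems are then unnecessary.

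**Proof:** Fix $\mathbf y\in\Omega$, and put $\mathbf g=\nabla u(\mathbf y)$ and $\mathbf h=\mathbf P^T\mathbf g-\mathbf g$, so that $h_i=g_{i-1}-g_i$. For small $\alpha>0$ we have $\mathbf M_\alpha=(1-\alpha)(\mathbf I+t\mathbf P)$ with $0<t<1$. The point

$$\mathbf x=\mathbf M_\alpha^{-1}\mathbf y=\frac1{1-\alpha}\sum_{k\ge0}(-t)^k\,\mathbf P^k\mathbf y \tag{6}$$

tends to $\mathbf y$ as $\alpha\to0$, so it lies in the neighborhood $B$ of $\mathbf y$ when $\alpha$ is small. Holding $\mathbf x$ fixed, differentiate $u(\mathbf M_\beta\mathbf x)=u(\mathbf x)$ at $\beta=\alpha$. This gives $0=\mathbf g\cdot(\mathbf P\mathbf x-\mathbf x)=\mathbf h\cdot\mathbf x$, that is,

$$\sum_{k\ge0}(-t)^k\,\mathbf h\cdot\mathbf P^k\mathbf y=0\qquad\text{for all small }t>0. \tag{7}$$

Every coefficient of this power series vanishes. Hence $\mathbf h=0$ whenever $\det(\mathbf y,\mathbf P\mathbf y,\dots,\mathbf P^{n-1}\mathbf y)\ne0$. This determinant is a polynomial in $\mathbf y$ that equals $\pm1$ at $(1,0,\dots,0)$, so it is nonzero on a dense set. Since $\mathbf h$ depends continuously on $\mathbf y$, it vanishes throughout $\Omega$. This is the first assertion.

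The gradient of $u$ is thus everywhere a multiple of $\mathbf 1$. So $u$ has zero derivative along each slice of $V$ and is constant on it, which gives $u=F\circ s$ on $V$. Finally, $F(s(\mathbf x)+\tau)=u(\mathbf x+\tfrac\tau n\mathbf 1)$ for $\mathbf x\in V$ and small $|\tau|$, so $F$ is $C^1$. ∎

A single $F$ need not serve for all of an arbitrary $\Omega$. For instance, $u$ may equal $0$ and $1$ on two disjoint balls that meet the same hyperplane $\{s=t\}$.

## Claims

1. For every $n$, the invariant solutions of (2) on $\mathbf R^n$ are exactly the $C^1$ functions of the pixel sum. This is Burges's No-Go Theorem, and it follows from inequality (5) at a point of least norm.

2. The argument of claim 1 shows dependence on the sum alone using only continuity and invariance under one translation with $0<\alpha<1$.

3. For $C^1$ functions on an arbitrary open set, invariance under small translations gives the same conclusion locally, by the geometric series (6).
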